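# Dimension-Free Estimation of Unified Covariate Adjustments

Claude

*Autonomous unpublished manuscript*

## Abstract

Unified covariate adjustment (UCA) covers the sequential back-door formula, Tian's adjustment, and many mediation and data-fusion estimands. Its doubly robust estimator runs in time polynomial in the number of variables. We ask whether polynomially many *samples* suffice. Nested least squares can need exponentially many, even with correct linear models and nearly perfect overlap. We show that this cost is avoidable. Under overlap, a correct model for the regressions alone gives a polynomial error rate whose exponent and constant do not depend on the number of variables. No propensity model is used, and for linear models the estimator runs in polynomial time. For UCAs without policies we determine the minimax exponent exactly. With two populations and propensities in $[\alpha,1-\alpha]$, as in Tian's adjustment, it is $\min\{1/2,2\alpha\}$. Root-$n$ estimation uniformly over graphs is therefore possible when $\alpha>1/4$ and impossible when $\alpha<1/4$. With $K$ populations, the exponent is of order $\alpha^{K-1}$ up to logarithmic factors.

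## 1 Introduction

Identification expresses a causal effect through observable distributions. Estimation must then evaluate that expression from a finite sample, often when it involves many variables. Jung, Tian and Bareinboim (2024) proposed to judge estimators by their coverage and their scalability. Their UCA class contains the sequential back-door formula (Robins, 1986), Tian's adjustment (Tian and Pearl, 2002), and several nested counterfactuals. Their estimator, DML-UCA, runs in polynomial time, and its error is bounded in terms of the errors of its nuisance estimates.

This leaves open whether the nuisances can be learned from polynomially many samples. The regressions are nested. Each one is fitted in one population and then becomes the response in another, so errors can grow by a constant factor at every stage. The weights are products of one likelihood ratio per stage. Both halves of double robustness are therefore exposed to exponential growth in the number of variables $m$.

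We show that, under overlap, the difficulty is governed by the number of populations $K$ and the overlap level $\alpha$. The number of variables enters only through the size of the regression model $\mathcal F$.

| Estimand | Error exponent, uniformly in $m$ |
|---|---|
| UCA with deterministic or stochastic policies | positive, depending only on $\alpha$ |
| UCA without policies | exactly $\min\{1/2,\gamma_K(\alpha)\}$ |
| $K=2$, including Tian's adjustment | $\gamma_2(\alpha)=2\alpha$ |
| $K\ge3$ | $\gamma_K(\alpha)$ of order $\alpha^{K-1}$, up to logarithms |

*Table 1: Scope. Exponent $\theta$ refers to an error of order $(\log|\mathcal F|/n)^\theta$.*

Our contributions are the following.

1. We construct instruments that detect any error in a sequence of nested regressions, with no loss in $m$ and no knowledge of the propensities (Theorem 1).
2. We obtain a dimension-free estimator for finite models, a polynomial-time estimator for linear models, and a doubly robust version (Theorems 2 and 3, Corollary 1).
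3. Without policies, we prove that the resulting exponent is optimal even among estimators that know every propensity, and we evaluate it (Theorems 4 and 5).

**Notations.** We write $H_t=(V_1,\dots,V_t)$, with $H_0$ empty. For a sequence $e=(e_0,\dots,e_m)$, let $\Delta e_t=e_t-e_{t-1}$, $e_t^*=\max_{s\le t}|e_s|$ and $e^*=e_m^*$. The $L^q(P)$ norm is $\|\cdot\|_q$, and $q'=q/(q-1)$. For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm. The average over a sample $\mathcal D$ is $\mathbb E_{\mathcal D}$. Constants $C$ may change between lines. They depend only on $K$, $\alpha$ and the exponents in use.

**Related work.** Doubly robust estimation with a fixed number of stages is well developed for longitudinal effects (Bang and Robins, 2005; Luedtke et al., 2017), ordered mediators (Zhou, 2022), data fusion (Li and Luedtke, 2023), and Tian's adjustment (Bhattacharya et al., 2022; Guo and Nabi, 2024). Those results assume rates or parametric models for the nuisances and are not uniform in $m$. Bhattacharyya et al. (2020) give polynomial sample bounds for discrete graphs with bounded in-degree and bounded confounded components. We restrict neither.

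The closest questions arise in offline reinforcement learning. There, a correct value model and coverage of the one-time marginals do not ensure polynomial sample complexity (Foster et al., 2022), even with trajectory data (Jia et al., 2024). Error amplification with linear models is studied by Wang et al. (2021) and Li and Jiang (2026). Xie and Jiang (2021) use pairwise comparisons, as we do, but require a bound on transition densities that generally fails when the state is the whole history. Our overlap condition concerns whole trajectories. Hu and Wager (2023) obtain an overlap-dependent exponent in a different problem, under mixing.

Our proofs use Burkholder's (1984) correspondence between martingale inequalities and separately concave functions, and our two-population potential is adapted from his. The reading of such inequalities as pathwise trading strategies comes from Acciaio et al. (2013) and Beiglböck and Nutz (2014). Foster et al. (2018) use the method in online learning. Our moment bounds on weights are relatives of the reverse Hölder inequalities in Kazamaki (1994). We also use median-of-means tournaments (Lugosi and Mendelson, 2020) and determinant doubling (Abbasi-Yadkori et al., 2011).

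## 2 Unified Covariate Adjustment under Overlap

We study UCAs in the following form, where a label records the population of each unit.

**Definition 1 (UCA with $K$ populations).** *We observe $n$ independent copies of $(X,V_1,\dots,V_m)\sim P$. Here $X\in[K]$, the $V_t$ take values in standard Borel spaces, and $Y=V_m\in[-1,1]$. Each $t\in[m]$ is either a **data stage**, with a given label $a_t\in[K]$, or a **policy stage**, with a known kernel $\sigma_t$. The set $\mathcal I$ of data stages contains $m$. The estimand is $\psi_0=\mathbb E_\Psi[Y]$, where*

$$\Psi=\prod_{t\in\mathcal I}P(V_t\mid H_{t-1},X=a_t)\prod_{t\notin\mathcal I}\sigma_t(V_t\mid H_{t-1}).$$

*The UCA is **policy-free** if $\mathcal I=[m]$.*

**Example 1 (Standard estimands).** The sequential back-door formula and off-policy evaluation have $K=1$. For data fusion, $X$ is the source. The counterfactual direct effect $\sum_{w,z}\mathbb E[Y\mid x_0,w,z]P(w\mid x_1,z)P(z\mid x_2)$ is policy-free with $K=3$.

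**Example 2 (Tian's adjustment).** Let $X$ be a binary treatment with no bidirected path to any of its children. List the other variables in topological order, with $Y$ last. Conditioning on the summed copy of $X$ in Tian's formula gives

$$\mathbb E[Y\mid \mathrm{do}(x)]=\mathbb E[Y\,1(X=x)]+P(x')\,\psi_0,\qquad x'\ne x. \tag{1}$$

Here $\psi_0$ is policy-free. Its label is $a_t=x'$ if $V_t$ precedes $X$ or lies in the confounded component of $X$, and $a_t=x$ otherwise.

**Assumption 1 ($\alpha$-overlap).** *For some $0<\alpha<1/K$, almost surely:*

- *(O1) $P(X=a\mid H_{m-1})\ge\alpha$ for every $a\in[K]$.*
- *(O2) Each $\sigma_t$ has a density $w_t$ with respect to $P(V_t\mid H_{t-1})$, and $\prod_{t>s,\,t\notin\mathcal I}w_t\le1/\alpha$ for every $s\ge 0$.*

This assumption is in force throughout, with $\alpha$ known. For a deterministic regime, one can discard everything recorded after the first departure from it. Condition (O2) then says that the cumulative propensity of following the regime is at least $\alpha$.

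The *regression nuisances* are defined backwards from $\mu_m=Y$. At a data stage, $\mu_{t-1}=\mathbb E[\mu_t\mid H_{t-1},X=a_t]$. At a policy stage, $\mu_{t-1}=\int\mu_t\,d\sigma_t$. Thus $\mu_0=\psi_0$. The *ratio nuisances* are

$$\pi_t=1(X=a_t)\,\frac{d\Psi(H_{t-1})}{dP(H_{t-1},X=a_t)},\qquad t\in\mathcal I.$$

Correct models and overlap do not make the usual nested regression stable.

**Example 3 (Nested least squares diverges).** Let $V_1$ be a uniform sign and $P(X=1\mid V_1)=(1+\rho V_1)/2$, with $K=2$ and $\rho=1-2\alpha$. Let $V_2,\dots,V_{m-1}$ be constant, $Y$ an independent uniform sign, and $m$ odd. At odd stages use population 1 and the single feature $1$. At even stages use population 2 and the single feature $1+\rho V_1$. These models are correct, because $\mu_t=0$ for $t<m$.

Since $\mathbb E[V_1\mid X=1]=\rho=-\mathbb E[V_1\mid X=2]$, two successive population regressions multiply the coefficient by

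$$\frac{1-\rho^2}{1-2\rho^2+\rho^2}\,(1+\rho^2)=1+\rho^2.$$

The fitted $\mu_0$ is therefore $\bar Y_1\hat\lambda^{(m-1)/2}$. Here $\bar Y_1$ is the mean outcome in population 1, and $\hat\lambda\to1+\rho^2$ does not depend on $m$. The error is exponential in $m$ for every $\alpha<1/2$.

The following quantity will determine the best possible rate.

**Definition 2 (Overlap exponent).** *For $K\ge2$, let $\gamma_K(\alpha)$ be the supremum of the $\theta$ for which some constant $C$ satisfies*

$$\Psi(A)\le C\,P(A)^\theta$$

*for all $m$, all policy-free UCAs with finite-valued variables satisfying (O1), and all events $A$ determined by $H_{m-1}$.*

Identical populations give $\Psi=P$, so $\gamma_K(\alpha)\le1$.

## 3 Dimension-Free Estimator for Unified Covariate Adjustment

Consider bounded sequences $f=(f_0,\dots,f_m)$, where $f_t$ is a function of $H_t$ and $f_{t-1}=\int f_t\,d\sigma_t$ at policy stages. Such a sequence is a *candidate* if $f_m=Y$, and a *null sequence* if $f_m=0$. The difference of two candidates is a null sequence.

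An *instrument* is a sequence $k=(k_t)_{t\in\mathcal I}$ with $k_t$ a function of $H_{t-1}$. Its *score* is

$$T_k(f)=\sum_{t\in\mathcal I}1(X=a_t)\,k_t\,(f_{t-1}-f_t).$$

Every bounded instrument satisfies $\mathbb E\,T_k(\mu)=0$. The task is to find one whose score separates two given candidates, whatever the propensities are.

**Theorem 1 (Instruments).** *There is a finite $q_0(\alpha)$ with the following property. Suppose that either*

- *(a) $q\ge q_0(\alpha)$, or*
- *(b) the UCA is policy-free and $q>1/\gamma_K(\alpha)$.*

*Then a rule depending only on $K$, $\alpha$, $q$ and the stage types and labels assigns to every null sequence $e$ an instrument $k=k[e]$. Each $k_t$ is a function of $(e_0,\dots,e_{t-1})$, and $k[-e]=-k[e]$. For every $P$ satisfying Assumption 1,*

$$|k_t|\le C(e^*)^{q-1},\qquad |T_k(e)|\le C(e^*)^q,\qquad \mathbb E\,T_k(e)\ge\|e^*\|_q^q. \tag{2}$$

To see the idea, regard $e_t$ as a price that must end at zero. We bet on its return and keep one account for each population. At stage $t$, the bet is booked to account $a_t$. The score reveals only account $X$, and overlap gives every account probability at least $\alpha$. A separately concave function of the accounts sets the stakes so that every such mixture of them ends with a profit.

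Computing $k[e]$ for one unit takes $O(m^2)$ arithmetic operations and derivative evaluations of one fixed function. That function has a closed form in case (a), and in case (b) for $K=2$. In case (b) with $K\ge3$ it is defined by a supremum, and we count each evaluation as one operation.

For the rest of this section, fix $q\ge2$ satisfying (a) or (b), and fix $\delta\in(0,1)$.

**Algorithm 1 (Finite models).** The input is a finite set $\mathcal F$ of candidates with values in $[-1,1]$.

1. Split the sample into $B$ equal blocks, where $B$ is the least odd integer above $8\log(|\mathcal F|/\delta)$.
2. For $f,g\in\mathcal F$, let $\hat D(f,g)$ be the median of the block averages of $T_{k[f-g]}(f)+T_{k[f-g]}(g)$.
3. Return $\hat f\in\arg\min_f\max_g\hat D(f,g)$.

**Algorithm 2 (Linear models).** The input is a feature sequence $\phi_t(H_t)\in\mathbb R^d$. Its coordinates are null sequences, and $|\phi_t|_2\le R$ for some $R\ge1$. Set $J=\lfloor d\log_2(2m^2n^3)\rfloor+1$ and $\tau=C_1R^qJ^3d^2/(\delta n)$, where $C_1$ is a sufficiently large constant. Split the sample into $J$ equal batches, and start from $\Lambda=I_d$ and $v=0$.

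1. For each batch $\mathcal D$ in turn, compute the columns of $\Lambda^{-1/2}$. Then, for each of these columns $u$:
   - set $k=k[u^\top\phi]$, $z=\mathbb E_{\mathcal D}T_k(\phi)$ and $y=\mathbb E_{\mathcal D}[1(X=a_m)k_mY]$;
   - set $s=\max\{z^\top u,\tau\}$;
   - update $\Lambda\leftarrow\Lambda+zz^\top/s^2$ and $v\leftarrow v+zy/s^2$.
2. Return $\hat b=\Lambda^{-1}v$.

If $n<B$ or $n<J$, respectively, the bounds below are trivial.

### 3.1 Error analysis

**Theorem 2 (Finite sample guarantee).** *Let $\varepsilon=\min_{f\in\mathcal F}\big\|\sum_t|f_t-\mu_t|\big\|_q$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$|\hat f_0-\psi_0|\le\|(\hat f-\mu)^*\|_q\le C\left\{\varepsilon+\left(\frac{\log(2|\mathcal F|/\delta)}{n}\right)^{1/q}\right\}.$$

All the regressions are thus learned simultaneously. Misspecification errors add across stages instead of compounding. The model need not be closed under conditional expectation.

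**Theorem 3 (Scalability).** *Suppose that $\mu_t=b_0^\top\phi_t$ for $t<m$, with $|b_0|_2\le1$. Given the feature values, Algorithm 2 takes $O(ndm(d+m)+Jd^3)$ operations. With probability at least $1-\delta$,*

$$|\hat b^\top\phi_0-\psi_0|\le\big\|((\hat b-b_0)^\top\phi)^*\big\|_q\le CR\sqrt d\left(\frac{d^5\log^3(2mn)}{\delta n}\right)^{1/q}.$$

Separate models at each stage are covered by stacking their features. No eigenvalue condition is required.

**Corollary 1 (Double robustness).** *We have $\|\pi_t\|_{q'}\le C$ for all $t\in\mathcal I$. Let $\hat f$ be a candidate with values in $[-1,1]$, and let each $\hat\pi_t$ be $1(X=a_t)$ times a function of $H_{t-1}$. On an independent sample $\mathcal D$ of size $n$, set*

$$\hat\psi=\hat f_0+\sum_{t\in\mathcal I}\mathbb E_{\mathcal D}[\hat\pi_t\Delta\hat f_t].$$

*Write $r_\pi=\sum_t\|\hat\pi_t-\pi_t\|_{q'}$. Conditionally on the nuisance estimates,*

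$$\mathbb E|\hat\psi-\psi_0|\le2r_\pi\|(\hat f-\mu)^*\|_q+C(m+r_\pi)\,n^{-1/q}.$$

Combined with Theorem 2, this gives a polynomial sample bound in two cases: when the ratios are accurate, and when the regression model is correct and $r_\pi$ is polynomially bounded.

## 4 The Optimal Exponent

Call $\theta$ *attainable* for $(K,\alpha)$ if there is a constant $C$ with the following property. For every policy-free specification, finite $\mathcal F$ and $n$, some estimator satisfies

$$|\hat\psi-\psi_0|\le C\big(\log(2|\mathcal F|)/n\big)^\theta$$

with probability at least $0.9$, under every $P$ with $\alpha$-overlap and $\mu\in\mathcal F$.

**Theorem 4 (Minimax exponent).** *The supremum of the attainable exponents is $\min\{1/2,\gamma_K(\alpha)\}$. It is unchanged if the estimator is also given the law of $(X,H_{m-1})$, and hence every ratio nuisance.*

**Theorem 5 (Value of the exponent).** *We have $\gamma_2(\alpha)=2\alpha$. For every $K\ge2$ there is a constant $C_K$, depending only on $K$, such that*

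$$\frac{\alpha^{K-1}}{9K^2}\le\gamma_K(\alpha)\le C_K\,\alpha^{K-1}\log^{K-2}(1/\alpha).$$

**Corollary 2 (Tian's adjustment).** *Consider Example 2 under (O1).*

1. *If $\mu\in\mathcal F$, $\theta<2\alpha$ and $0<\theta\le1/2$, then $\mathbb E[Y\mid\mathrm{do}(x)]$ can be estimated within $C(\log(2|\mathcal F|/\delta)/n)^\theta$ with probability $1-\delta$, on every graph.*
2. *For all large $n$, there are two structural causal models on one graph with $O(\log^2n)$ binary variables and the same law of $(X,H_{m-1})$. Under one of them, any given estimator errs by at least $n^{-2\alpha}/C$ with probability at least $1/4$.*

The graphs in part 2 are small, so allowing a factor polynomial in $m$ would not improve the exponent.

## 5 Conclusions

Under overlap, UCAs can be estimated with a sample size polynomial in the number of variables and in the complexity of the regression model. For linear models the running time is polynomial too. Without policies the optimal exponent is $\min\{1/2,\gamma_K(\alpha)\}$, and each additional population costs roughly a factor $\alpha$ in it.

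We have not determined the optimal exponent in the presence of policies, where our $q_0(\alpha)$ is very large. We have also not settled whether the endpoint $\theta=\gamma_K(\alpha)$ is attained when it is at most $1/2$. Finally, overlap given a long history is a substantive assumption (D'Amour et al., 2021).

## Appendix A: Proofs

### A.1 Preliminaries and helper lemmas

Our estimators of $\psi_0$ use $Y$ only when $X=a_m$. We may therefore assume that $Y$ is independent of $X$ given $H_{m-1}$. The martingale $p_t=(P(X=a\mid H_t))_{a\in[K]}$ then stays in

$$\mathcal S=\Big\{p:\ \sum_ap_a=1,\ p_a\ge\alpha\Big\}$$

for all $t\le m$. Define

$$\ell(c)=\ell_\alpha(c)=\max_{p\in\mathcal S}p\cdot c=\alpha\sum_ac_a+(1-K\alpha)\max_ac_a,\qquad \Omega=\{c\in\mathbb R^K:\ell(c)\ge0\}.$$

The slope of $\ell$ in each coordinate lies in $[\alpha,1]$. Hence each coordinate section of $\Omega$ is a closed half-line. We write $\partial_a$ for a right partial derivative.

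Given $H_s$, let $P^\sigma$ be the law obtained from $P(\cdot\mid H_s)$, with $X$ marginalized, by substituting $\sigma_t$ at all later policy stages. By (O2),

$$\alpha P^\sigma\le P(\cdot\mid H_s). \tag{3}$$

We use two published inequalities.

- **Burkholder (1966).** If $z$ is a nonnegative martingale with constant $z_0$, and $v$ is predictable with $|v_t|\le1$, then $\Pr(|\sum_tv_t\Delta z_t|>u)\le Cz_0/u$ for an absolute constant $C$.
- **von Bahr and Esseen (1965).** For independent centered $\xi_i$ and $1\le r\le2$, $\mathbb E|\sum_i\xi_i|^r\le2\sum_i\mathbb E|\xi_i|^r$.

**Trees.** A *tree model* is a finite rooted tree with a label $a(v)\in[K]$ at each internal node and a mass vector $x(v)$ at each node. Each mass is a positive multiple of a point of $\mathcal S$, the root mass lies in $\mathcal S$, and the masses of the children sum to that of their parent. Set

$$P(v)=\sum_ax_a(v),\qquad \Psi(v'\mid v)=\frac{x_{a(v)}(v')}{x_{a(v)}(v)}.$$

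A finite policy-free UCA gives a tree model on its histories of length at most $m-1$. Conversely, given a tree model, draw $X=a$ and a leaf $v$ with probability $x_a(v)$. Let the labels $a_t$ cycle through $[K]$, and let $V_t$ reveal the next edge toward that leaf whenever the current node has label $a_t$. Thus Definition 2 may be read as a statement about sets of leaves of tree models.

**Lemma A.1 (Slopes).** *Let $0<\theta<1$, and let $\nu$ be either $\ell$ or $|\cdot|$. Suppose that $G$ is concave in each coordinate on $\Omega$ and $\nu^\theta\le G\le C_0\nu^\theta$. Then, wherever $\ell(c)>0$,*

$$0<1/\partial_aG(c)\le C\,G(c)^{1/\theta-1}.$$

*Proof.* The derivative is finite because $c$ is interior to its section. Increase $c_a$ by $t=(2C_0)^{1/\theta}\nu(c)/\alpha$. At the new point $\nu\ge\ell\ge\alpha t$, so $G$ has increased by at least $C_0\nu(c)^\theta$. Concavity gives $\partial_aG(c)\ge C_0\nu(c)^\theta/t$. Finally, $\nu^{1-\theta}\le G^{1/\theta-1}$. ∎

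Such a $G$ is separately continuous on $\{\ell>0\}$, so it and its right derivatives are Borel there.

**Lemma A.2 (Variance of the true score).** *For every instrument, $\mathbb E\,T_k(\mu)^2\le32\alpha^{-4}\,\mathbb E\max_tk_t^2$.*

*Proof.* Let $Q_s=\sum_{t>s}(\Delta\mu_t)^2$, and condition on $H_s$. Then

$$Q_s=\mu_m^2-\mu_s^2-2\sum_{t>s}\mu_{t-1}\Delta\mu_t.$$

Under $P^\sigma$, the increments of $\mu$ at policy stages have conditional mean zero. At a data stage with label $a$, we have $\mathbb E[p_{t,a}\Delta\mu_t\mid H_{t-1}]=0$. Therefore

$$|\mathbb E[\Delta\mu_t\mid H_{t-1}]|\le\alpha^{-1}\,\mathbb E\big[|\Delta p_{t,a}\,\Delta\mu_t|\mid H_{t-1}\big].$$

Since $p$ is a martingale in the simplex, (3) gives $\mathbb E^\sigma\sum_{t>s}|\Delta p_t|_2^2\le1/\alpha$. By Cauchy–Schwarz, $\mathbb E^\sigma Q_s\le1+2\alpha^{-3/2}(\mathbb E^\sigma Q_s)^{1/2}$, so $\mathbb E^\sigma Q_s\le6\alpha^{-3}$. Markov's inequality and (3) now yield

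$$P(Q_s\le12\alpha^{-3}\mid H_s)\ge\alpha/2.$$

Let $M=\max_s\operatorname{ess\,sup}\mathbb E[Q_s\mid H_s]$, which is at most $4m$. Split $Q_s$ at the first time its partial sum exceeds $12\alpha^{-3}$. This gives $M\le12\alpha^{-3}+4+(1-\alpha/2)M$, so $M\le32\alpha^{-4}$.

The terms of $T_k(\mu)$ are martingale differences for the filtration generated by $(X,H_t)$. Put $k_t=0$ outside $\mathcal I$. Then

$$\mathbb E\,T_k(\mu)^2\le\mathbb E\sum_t(k_t^*)^2(\Delta\mu_t)^2=\sum_{s\ge1}\mathbb E\big[\{(k_s^*)^2-(k_{s-1}^*)^2\}Q_{s-1}\big]\le M\,\mathbb E(k^*)^2,$$

because $k_s^*$ is determined by $H_{s-1}$. ∎

### A.2 Proof of Theorem 1

**Structure of the proof.** In both cases the instrument is a weighted sum of *runs*. One run starts at each time $s$ with $e_s^*>e_{s-1}^*$, where $e_{-1}^*=0$. It follows the price $z_t=\operatorname{sign}(e_s)e_t$ and keeps a vector $c\in\mathbb R^K$ of debts, starting from $(b,\dots,b)$.

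At each later data stage, until it stops, the run chooses a predictable stake $\kappa_t$ and adds $\kappa_t\Delta z_t$ to $c_{a_t}$. Its instrument is $k_t^s=\operatorname{sign}(e_s)\kappa_t$ at those stages and zero elsewhere. Consequently,

$$T_{k^s}(e)=b-c_X^{\rm end},\qquad \mathbb E[T_{k^s}(e)\mid H_m]\ge b-\ell(c^{\rm end}). \tag{4}$$

The construction is odd in $e$. We prove (b) first.

Call $G:\Omega\to\mathbb R$ a *potential of degree* $\theta\in(0,1)$ if it is concave in each coordinate and $|c|^\theta\le G(c)\le C_0|c|^\theta$ for some $C_0$. Part (b) follows from the next two lemmas.

**Lemma A.3 (From potentials to instruments).** *If a potential of degree $\theta$ exists, then the conclusion of Theorem 1 holds for policy-free UCAs and every $q>1/\theta$.*

*Proof.* Put $r=1/\theta$. Start the run at time $s$ with $b=(e_s^*/C_0)^r$, so that $G(c)\le z_s$. Use the stake $\kappa_t=1/\partial_{a_t}G(c)$, and stop as soon as $\ell(c)\le0$.

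If a step leads to $c'$ with $\ell(c')>0$, concavity gives $G(c')\le G(c)+\Delta z_t$. Hence

$$0<|c|^\theta\le G(c)\le z_t$$

as long as the run has not stopped. Since $z_m=0$, it stops by time $m$.

Lemma A.1 gives $\kappa_t\le C(e^*)^{r-1}$. Before the last step $|c|\le(e^*)^r$, so $|c^{\rm end}|\le C(e^*)^r$. By (4), the score of the run is bounded by $C(e^*)^r$ and has conditional mean at least $b$.

Give the run the weight $\omega_s=(e_s^*)^{q-r}-(e_{s-1}^*)^{q-r}$. The weights sum to $(e^*)^{q-r}$, which proves the first two bounds in (2). Moreover,

$$\sum_s\omega_s(e_s^*)^r\ge\int_0^{e^*}u^r\,d(u^{q-r})=(1-r/q)(e^*)^q.$$

A constant multiple of $\sum_s\omega_sk^s$ therefore satisfies the third bound. ∎

**Lemma A.4 (Existence of potentials).** *A potential of degree $\theta$ exists whenever $0<\theta<\gamma_K(\alpha)$.*

*Proof.* Choose $\theta<\theta_0<\theta_1<\gamma_K(\alpha)$. For $g\ge0$ on the leaves of a tree model, Definition 2 and Markov's inequality give $\Psi(g>u)\le C(\mathbb E_Pg/u)^{\theta_1}$. Integrating,

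$$\mathbb E_\Psi\,g^{\theta_0}\le C(\mathbb E_Pg)^{\theta_0}. \tag{5}$$

A *zigzag* is an $\Omega$-valued martingale $c(v)$ on a finite tree with positive transition probabilities, in which the children of $v$ differ from it only in one coordinate $a(v)$.

*Step 1: every zigzag defines a tree model.* At each leaf, choose $x(v)\in\mathcal S$ maximizing $x(v)\cdot c(v)$. Work upward. At a node $v$ with label $a$, rescale all masses in the subtree of each child $v'$ so that $x_a(v')$ equals the transition probability to $v'$. Then set $x(v)=\sum_{v'}x(v')$. Finally, rescale all masses so that the root lies in $\mathcal S$.

Rescaling preserves ratios within a subtree, and $\mathcal S$ is convex. The result is thus a tree model whose $\Psi$ is the law of the zigzag. At each internal node, the martingale property gives

$$\sum_{v'}x(v')\cdot c(v')=x(v)\cdot c(v)+\sum_{v'}x_a(v')\{c_a(v')-c_a(v)\}=x(v)\cdot c(v).$$

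For a zigzag started at $c$, it follows that $\mathbb E_P\,\ell(c^{\rm end})=x({\rm root})\cdot c\le\ell(c)$.

Let $G_0(c)$ be the supremum of $\mathbb E_\Psi\,\ell(c^{\rm end})^{\theta_0}$ over zigzags started at $c$. The constant zigzag and (5) give $\ell^{\theta_0}\le G_0\le C\ell^{\theta_0}$. Joining two zigzags under a common root shows that $G_0$ is concave in each coordinate.

*Step 2: control of the whole vector.* Take a zigzag $(c_t)$ started at $c$. It cannot move from a point with $\ell=0$, since that point is an endpoint of each of its sections. Set $z_0=G_0(c)$ and $\Delta z_t=\partial_aG_0(c_{t-1})\Delta c_{t,a}$, where $a$ is the current label. Set $\Delta z_t=0$ once $\ell=0$.

Then $z$ is a martingale, and $z_t\ge G_0(c_t)\ge0$ by concavity. By Lemma A.1, each coordinate of $c_t-c$ is a transform of $z$ with multipliers between $0$ and $Cz_{t-1}^{1/\theta_0-1}$.

Fix $u>|c|^{\theta_0}$. Doob's inequality gives $\Pr(z^*>u)\le z_0/u$. Off this event, the transforms are unchanged if their multipliers are truncated at $Cu^{1/\theta_0-1}$. Burkholder's inequality for the $K$ truncated transforms gives

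$$\Pr\big(|c^{\rm end}|>2u^{1/\theta_0}\big)\le Cz_0/u\le C|c|^{\theta_0}/u.$$

Since $\theta<\theta_0$, integration yields $\mathbb E|c^{\rm end}|^\theta\le C|c|^\theta$. The supremum of $\mathbb E|c^{\rm end}|^\theta$ over zigzags started at $c$ is therefore a potential of degree $\theta$. ∎

**Proof of part (a).** Policy stages move the price while no bet is possible. We therefore use runs that can be abandoned at a small loss.

Put $\beta=\alpha/2$, $\lambda=\beta^{-2}$, and

$$L(c)=\beta\sum_ac_a+(1-K\beta)\lambda\log\Big(\frac1K\sum_a\exp(c_a/\lambda)\Big).$$

Then $L(0)=0$ and $\ell\le\ell_\beta\le L+\lambda\log(1/\alpha)$. Also $\partial_aL\ge\beta$ and $\partial_a^2L\le\beta^2$, so $\exp(-L)$ is convex in each coordinate. Define

$$A_0=\log4+\lambda\log(1/\alpha),\qquad A=2(A_0+1)/\alpha,\qquad \eta=\exp(-A).$$

For the run starting at $s$, first divide $e$ by $e_s^*$, so that $z_s=1$. The resulting instrument is divided by $e_s^*$ afterwards, which preserves the score. Put

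$$y_t=\frac{1+2\eta-z_t}{2\eta},\qquad Z=\frac{e^*/e_s^*-1}{\eta}\ge0.$$

Start with $c=0$ and $N=1$.

- At a data stage, use the stake $\kappa_t=1/\{2\eta\,y_{t-1}\partial_{a_t}L(c)\}$.
- At a policy stage, multiply $N$ by $y_t/y_{t-1}$.
- Stop at the first *win* ($\ell(c)\le A_0-A$), *rise* ($y_t\le1/2$), or *abandonment* ($N\ge2$).

*Pathwise bounds.* At a data stage, convexity gives $\exp(-L(c'))\ge\exp(-L(c))\,y_t/y_{t-1}$. Hence $N\exp(-L(c))\ge y_t$ as long as the run has not stopped. In that case $y_t>1/2$ and $0<N<2$, so

$$A_0-A<\ell(c)\le\ell_\beta(c)\le A_0.$$

Since $\ell_\beta-\ell=\beta\sum_a(\max_{a'}c_{a'}-c_a)$, this implies $|c|\le C$. The stakes are at most $1/(\eta\beta)$. In the original scale, therefore,

$$|k_t^s|\le C/e_s^*,\qquad |T_{k^s}(e)|\le Ce^*/e_s^*. \tag{6}$$

The run stops by time $m$. Otherwise $y_m>1/(2\eta)$ would give $L(c)\le\log(4\eta)$, which is a win.

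The negative part of $y_t$ is at most $Z/2$, and a rise implies $Z\ge1$. A last step that is not a win either leaves $c$ unchanged or is a rise at a data stage. In the second case it increases one coordinate by at most $(1+Z)/\beta\le2Z/\beta$. Thus

$$-\ell(c^{\rm end})\ge A\,1({\rm win})-A_0-2Z/\beta. \tag{7}$$

*Probability of a win.* Under $P^\sigma$, the stopped process $N$ is a martingale, and $N^{\rm end}\ge-2Z$. Hence $P^\sigma({\rm abandonment})\le1/2+\mathbb E^\sigma Z$. Also $P^\sigma({\rm rise})\le\mathbb E^\sigma Z$. Applying (3) twice,

$$P({\rm win}\mid H_s)\ge\alpha(1/2-2\,\mathbb E^\sigma Z)\ge\alpha/2-2\,\mathbb E[Z\mid H_s].$$

With $B_0=(2A+2/\beta)/\eta$, (4) and (7) give

$$\mathbb E[T_{k^s}(e)\mid H_s]\ge1-B_0\,\mathbb E[e^*/e_s^*-1\mid H_s].$$

*Summing the runs.* Use the weights $\omega_s=(e_s^*)^q-(e_{s-1}^*)^q$. They sum to $(e^*)^q$, and

$$\sum_s\frac{\omega_s}{e_s^*}\le\int_0^{e^*}qu^{q-2}\,du=\frac q{q-1}(e^*)^{q-1}.$$

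By (6), $k=2\sum_s\omega_sk^s$ satisfies the first two bounds in (2). Its expected score is at least $2\{1-B_0/(q-1)\}\|e^*\|_q^q$. Taking $q_0=2B_0+1$ completes the proof. ∎

### A.3 Proof of Theorem 2

Let $f^\circ$ attain $\varepsilon$, and put $Z=\sum_t|f_t^\circ-\mu_t|$. For $f\in\mathcal F$, write $e=f-f^\circ$, $k=k[e]$ and $d_f=\|e^*\|_q$. The variable averaged in $\hat D(f,f^\circ)$ is

$$T_k(e)+2T_k(\mu)+2T_k(f^\circ-\mu).$$

The last term is at most $C(e^*)^{q-1}Z$ in absolute value. By (2) and Hölder's inequality, the mean of the sum is at least $d_f^q-Cd_f^{q-1}\varepsilon$. By (2) and Lemma A.2, its second moment is at most

$$C\,\mathbb E\big[(e^*)^{2q}+(e^*)^{2q-2}(1+Z^2)\big]\le C(d_f^q+d_f^{q-2}\varepsilon^2)\le C(d_f^q+\varepsilon^q).$$

Here we used $e^*\le2$ and $q\ge2$.

By Chebyshev's inequality, a block average is within two standard errors of its mean with probability at least $3/4$. By Hoeffding's inequality, the median has the same property with probability at least $1-\exp(-B/8)$. Put $\rho=\log(2|\mathcal F|/\delta)/n$. A union bound and Young's inequality show that, with probability at least $1-\delta$,

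$$\hat D(f,f^\circ)\ge d_f^q/2-C(\varepsilon^q+\rho)\qquad\text{for all }f\in\mathcal F.$$

Since $k[-e]=-k[e]$, the function $\hat D$ is antisymmetric. Therefore

$$\hat D(\hat f,f^\circ)\le\max_g\hat D(\hat f,g)\le\max_g\hat D(f^\circ,g)\le C(\varepsilon^q+\rho).$$

It follows that $d_{\hat f}^q\le C(\varepsilon^q+\rho)$. Finally, $\|(\hat f-\mu)^*\|_q\le d_{\hat f}+\varepsilon$. ∎

### A.4 Proof of Theorem 3

Each unit is used in one batch and for $d$ directions, each costing $O(md+m^2)$ operations. Each batch also needs $O(d^3)$ matrix operations. This gives the operation count.

Define the seminorm $N(u)=\|(u^\top\phi)^*\|_q$. Every direction used has $|u|_2\le1$, because $\Lambda\succeq I_d$, and depends only on earlier batches. For $e=u^\top\phi$,

$$z^\top u=\mathbb E_{\mathcal D}T_k(e),\qquad z^\top b_0-y=\mathbb E_{\mathcal D}T_k(\mu).$$

By (2) and Lemma A.2, both scores have second moment at most $CR^qN(u)^q$. Apply Chebyshev's inequality conditionally on earlier batches, and take a union bound over the $2Jd$ averages. For large $C_1$, with probability at least $1-\delta$, each average is within

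$$\{\tau N(u)^q/(4Jd)\}^{1/2}$$

of its mean. We work on this event.

If $N(u)^q\ge\tau$, then (2) gives $z^\top u\ge N(u)^q/2$. Hence, in all cases,

$$s\ge\max\{\tau,\,N(u)^q/2\},\qquad (y-z^\top b_0)^2/s^2\le1/(2Jd). \tag{8}$$

Let $W$ have rows $z^\top/s$, and let $\xi$ collect the residuals $(y-z^\top b_0)/s$. At the end, $\Lambda=I_d+W^\top W$ and $\hat b-b_0=\Lambda^{-1}(W^\top\xi-b_0)$. Since $|\xi|_2\le1$,

$$|\Lambda^{1/2}(\hat b-b_0)|_2\le2. \tag{9}$$

Next, $|z|_2\le CmR^q$ and $s\ge C_1R^q/n$, so $|z/s|_2\le mn$. Bounding the determinant by the trace gives

$$\det\Lambda\le(1+Jm^2n^2)^d\le(2m^2n^3)^d<2^J.$$

Let $\Lambda_j$ be the matrix at the start of batch $j$. If some direction in that batch has $z^\top u\ge\tau$, then $(z/s)^\top u=1$. Hence $|\Lambda_j^{-1/2}z/s|_2\ge1$, and the determinant at least doubles during the batch.

There must therefore be a batch $j$ in which $s=\tau$ for every direction. By (8), all columns $u$ of $\Lambda_j^{-1/2}$ have $N(u)\le(2\tau)^{1/q}$. Since $\Lambda_j\preceq\Lambda$, (9) shows that $\hat b-b_0$ is a combination of these columns with coefficients of Euclidean norm at most 2. Thus $N(\hat b-b_0)\le2\sqrt d\,(2\tau)^{1/q}$, which is the claimed bound. ∎

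### A.5 Proof of Corollary 1

Fix $t\in\mathcal I$ and a bounded $g(H_{t-1})$. Set $e_s=\mathbb E_\Psi[g\mid H_s]$ for $s<t$, and $e_s=0$ for $s\ge t$. This is a null sequence, and only stage $t$ contributes to its expected score. By (2),

$$\|e^*\|_q^q\le\mathbb E[1(X=a_t)k_tg]\le C\|e^*\|_q^{q-1}\,\|1(X=a_t)g\|_q.$$

Thus $|\mathbb E[\pi_tg]|=|e_0|\le C\|1(X=a_t)g\|_q$, and duality gives $\|\pi_t\|_{q'}\le C$. This argument uses only (2) and $q>1$. Taking $t=m$ and $g=1_A$, it shows that

$$\Psi(A)\le C\,P(A)^{1/q}. \tag{10}$$

Now put $e=\hat f-\mu$. Telescoping under $\Psi$ gives $e_0+\sum_t\mathbb E[\pi_t\Delta e_t]=0$. Also $\mathbb E[\hat\pi_t\Delta\mu_t]=0$. The bias of $\hat\psi$ is therefore $\sum_t\mathbb E[(\hat\pi_t-\pi_t)\Delta e_t]$, whose absolute value is at most $2r_\pi\|e^*\|_q$.

By the von Bahr–Esseen inequality with $r=q'$, the mean absolute deviation of $\hat\psi$ is at most $Cn^{-1/q}\sum_t\|\hat\pi_t\|_{q'}$. This is at most $C(m+r_\pi)n^{-1/q}$. ∎

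### A.6 Proof of Theorem 4

Theorems 1(b) and 2, with $q=1/\theta$, show that every positive $\theta\le1/2$ with $\theta<\gamma_K(\alpha)$ is attainable.

Conversely, suppose that $\theta$ is attainable when the law of $(X,H_{m-1})$ is known. Take $m=1$ and two Bernoulli outcomes with means $1/2$ and $1/2+n^{-1/2}/10$. By Pinsker's inequality, the two sample laws have total variation distance below $1/2$. This forces $\theta\le1/2$.

Next, take a finite policy-free UCA and an event $A$ with $0<P(A)\le1/2$. Compare the outcomes $Y=0$ and $Y=1_A$, and let $\mathcal F$ contain the two corresponding regression sequences. The law of $(X,H_{m-1})$ is the same in both cases, and the estimands differ by $\Psi(A)$.

Put $n=\lfloor1/(2P(A))\rfloor\ge1/(4P(A))$. Under the natural coupling, the two samples coincide with probability at least $1/2$. With positive probability, the estimator is then accurate for both estimands at once. Hence

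$$\Psi(A)\le Cn^{-\theta}\le C\,P(A)^\theta.$$

For $P(A)>1/2$ this inequality is trivial. Therefore $\theta\le\gamma_K(\alpha)$. ∎

### A.7 Proof of Theorem 5

**Two populations: $\gamma_2\ge2\alpha$.** Fix $0<\beta<\alpha$. Write $M=\max(c_1,c_2)$ and $N=\min(c_1,c_2)$, and define

$$G(c)=M^{2\beta-1}\{(1-\beta)M+\beta N\},\qquad G(0)=0.$$

On $\Omega$ we have $0\le M-N\le M/\alpha$. Hence $M\le|c|\le M/\alpha$ and $(1-\beta/\alpha)M^{2\beta}\le G\le M^{2\beta}$. Direct differentiation gives

$$\partial_NG=\beta M^{2\beta-1},\qquad \partial_MG=\beta M^{2\beta-2}\{M+(1-2\beta)(M-N)\},$$

$$\partial_M^2G=-2\beta(1-\beta)(1-2\beta)M^{2\beta-3}(M-N)\le0.$$

Thus $G$ is linear in the smaller coordinate and concave in the larger, and the two first derivatives agree on the diagonal. A multiple of $G$ is therefore a potential of degree $2\beta$. Lemma A.3 and (10) give $\gamma_2\ge2\beta$. Now let $\beta\uparrow\alpha$.

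**Two populations: $\gamma_2\le2\alpha$.** Let $0<h\le1-2\alpha$ and $\beta=\alpha/(1-h)$. Take $X$ uniform, and alternate the labels $1,2$ over $2J$ stages. Let $V_t$ indicate that the unit has not yet exited. At stage $t$, a remaining unit exits with probability $\beta h$ if $X=a_t$, and with probability $(1-\beta)h$ otherwise.

After each pair of stages, the odds of $X=1$ among the remaining units equal 1. Among units exiting at an odd stage they equal $\beta/(1-\beta)$. Among units exiting at an even stage they lie between 1 and $(1-\beta)/\{\beta(1-h)\}\le(1-\alpha)/\alpha$. Thus (O1) holds.

For the event $A$ of never exiting,

$$P(A)\le\exp(-hJ),\qquad \Psi(A)=(1-\beta h)^{2J}.$$

For large $n$, choose $h=1/\log(2n)$ and $J=\lceil h^{-2}\rceil$. Then $\log\Psi(A)=-2\alpha\log(2n)-O(1)$, so

$$P(A)\le1/(2n),\qquad \Psi(A)\ge n^{-2\alpha}/C. \tag{11}$$

This proves $\gamma_2\le2\alpha$.

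**General $K$: lower bound.** Put $s=\alpha^{K-1}/(8K^2)$ and $B=2K\alpha^{1-K}$. With $\Pi=\prod_bp_b$, define

$$h(p)=\Pi^{-s}(B-\Pi^{-1}).$$

On $\mathcal S$ we have $\Pi^{-1}\le B/2$, so $h$ lies between two positive constants. With $\Pi_a=\prod_{b\ne a}p_b$,

$$p_a^{1+s}h(p)=Bp_a\Pi_a^{-s}-\Pi_a^{-1-s}.$$

We claim that this function is concave on $\mathcal S$. Take a direction $v$ with $\sum_bv_b=0$, and put $S=\sum_{b\ne a}v_b/p_b$ and $Q=\sum_{b\ne a}(v_b/p_b)^2$. Then $|v_a|\le\sqrt Q$ and $S^2\le KQ$. The second derivatives along $v$ satisfy

$$(p_a\Pi_a^{-s})''=\Pi_a^{-s}\{-2sv_aS+p_a(s^2S^2+sQ)\}\le4KsQ\,\Pi_a^{-s},\qquad (\Pi_a^{-1-s})''\ge Q\,\Pi_a^{-s}.$$

Since $4KsB=1$, the claim follows.

The density of $\Psi$ with respect to $P$ on $H_t$ is $W_t=\prod_{j\le t}p_{j,a_j}/p_{j-1,a_j}$. By the claim and Jensen's inequality, $W_t^{1+s}h(p_t)$ is a $P$-supermartingale. Hence $\mathbb E\,W_t^{1+s}\le C$. Hölder's inequality gives $\gamma_K\ge s/(1+s)\ge\alpha^{K-1}/(9K^2)$.

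**General $K$: upper bound.** Since $\gamma_K\le1$, we may assume that $\alpha$ is small in terms of $K$. Put $\epsilon=K8^K\alpha\le1/2$. We build a tree whose root has equal masses and in which labels can *fail*.

At a node with mass $x$, write $\xi=x/\max_bx_b$ and $g_b=\min(2,1/\xi_b)$. Let $a<a'$ be the two smallest labels that have not failed. A *move* consists of two binary splits. At each split the success child retains the fractions below, and the failure child receives the rest.

| Label of the split | Coordinate $a$ | Coordinate $a'$ | Any other $b$ |
|---|---|---|---|
| $a$ (first) | $1-\epsilon$ | $g_{a'}/\{8(1-\epsilon)\}$ | $1/2$ |
| $a'$ (second) | $g_a/\{8(1-\epsilon)\}$ | $1-\epsilon$ | $g_b/4$ |

A failure ends the move, and the label of that split has then failed. Two successes multiply $x_b$ by $g_b/8$, and so replace $\xi_b$ by $\min(2\xi_b,1)$. A failed move multiplies each coordinate by a factor in $[1/8,1]$, with an additional factor $\epsilon$ for the failed label.

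Repeat moves until a successful move leaves all coordinates equal (a *good* leaf) or $K-1$ labels have failed (a *bad* leaf). Each label fails at most once, so $\xi_b\ge\epsilon8^{-K}=K\alpha$ after every move. All leaves, and hence all nodes, satisfy overlap.

Under $\Psi$, each move fails with probability at most $2\epsilon$. If the first move succeeds, it ends at a good leaf. After any failure short of the last, $T=\lceil\log_2(1/\alpha)\rceil$ consecutive successful moves suffice to reach a good leaf. The tree is therefore finite, and

$$\Psi({\rm bad})\le\eta:=2\epsilon(2\epsilon T)^{K-2}.$$

The path that fails at the first split $K-1$ times in a row carries at least a fraction $2^{1-K}$ of coordinate $K$. Good leaves have equal coordinates, so $P({\rm good})\le1-2^{1-K}$.

Attach a rescaled copy of the tree at every good leaf, and repeat. The event $A_j$ of reaching a good leaf $j$ times in succession satisfies

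$$\Psi(A_j)\ge(1-\eta)^j,\qquad P(A_j)\le(1-2^{1-K})^j.$$

For small $\alpha$ we have $\eta\le1/2$. Letting $j\to\infty$ gives $\gamma_K\le2^K\eta\le C_K\alpha^{K-1}\log^{K-2}(1/\alpha)$. ∎

### A.8 Proof of Corollary 2

For part 1, estimate $\psi_0$ in (1) by Theorem 2, using $\gamma_2=2\alpha$. Estimate $\mathbb E[Y\,1(X=x)]$ and $P(x')$ by sample means, and apply Hoeffding's inequality.

For part 2, realize the construction behind (11) as follows. Let $U$ be latent and uniform on $\{1,2\}$, and set $X=U$. For $2\le t\le2J$, let $V_{t-1}$ be a parent of $V_t$. At odd stages the exit probability is determined by $X$, and at even stages by $U$. All other noises are independent. The children of $X$ are unconfounded, so Tian's condition holds.

Compare the outcomes $Y=0$ and $Y=V_{2J}$. Under $\mathrm{do}(X=1)$ and given $U=2$, the variables follow $\Psi$. The two causal effects therefore differ by at least $\Psi(A)/2\ge n^{-2\alpha}/C$.

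By (11), the coupled observational samples coincide with probability at least $1/2$. On that event, any estimator errs by at least half the difference under one of the two models. Hence, under at least one model, it does so with probability at least $1/4$. The number of observed variables is $2J+2=O(\log^2n)$. ∎
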